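\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Geometric Rates of Convergence for Random Walk Metropolis-Hastings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharya and Jones showed that the geometric rate of a random walk Metropolis-Hastings chain lies between its largest rejection probability and a bound obtained from drift and minorization. Here the upper bound is replaced, under weaker assumptions, by one that meets the lower bound asymptotically as the proposal widens. An explicit condition is given under which the rate equals the largest rejection probability. For smooth targets with nondegenerate modes and wide proposals, equality holds if and only if the dimension $p$ is at least three.

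In high dimensions the proposal need not be wide. For every well-conditioned log-concave target, the spectral gap equals the smallest acceptance probability, up to a vanishing relative error, once the proposal variance exceeds a multiple of $(\log p)/p$. Above a dimension-free variance the equality is exact. For Gaussian targets the rate is found in closed form, together with the sharp threshold $\frac83(\log p)/p$ at which the formula starts to hold. Bayesian logistic and Poisson regression serve as applications.
\end{abstract}

\section{Introduction}\label{sec:intro}

Random walk Metropolis-Hastings (RWMH) is a standard way to simulate from a distribution $F$ on $\R^p$ when little more than its density can be evaluated. Its Markov kernel $P$ is geometrically ergodic if, for some finite function $M$ and some $\rho<1$,
\begin{equation}\label{eq:ge}
\|P^n(x,\cdot)-F\|_{TV}\le M(x)\rho^n\qquad\text{for all $x$ and $n$.}
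\end{equation}
This property leads to central limit theorems for Monte Carlo averages \cite{J04}, and sufficient conditions for it are classical \cite{JH,RT96}. The infimum $\rho_*$ of the values of $\rho\le1$ for which \eqref{eq:ge} is possible is the \emph{geometric rate} of the chain.

Let $a(x)$ be the probability of accepting a move from $x$, and let $a_*=\inf_xa(x)$. Bhattacharya and Jones \cite[Theorem 3]{BJ} assume superexponential tails, a cone condition on the acceptance region, and an envelope $\tilde f$ for the log-density. They obtain
\begin{equation}\label{eq:BJ}
1-a_*\le\rho_*\le\max\{(1-\tilde\eta)^r,\ \tilde\alpha^{-(1-r)}A^r\},\qquad 0<r<1 .
\end{equation}
The left side is due to Brown and Jones \cite{BrJ}. The right side comes from drift and minorization, and $\tilde\eta$ contains the factor $\exp\{-2\tilde f(\mathcal R_{\max})\}$ for a large radius $\mathcal R_{\max}$, so the two sides are typically very far apart.

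The purpose of this paper is to close the interval in \eqref{eq:BJ}. Theorem~\ref{thm:main} gives an explicit upper bound for proposals of every width, assuming only exponential tails and the necessary condition $a_*>0$. It also gives a sufficient condition for
\begin{equation}\label{eq:exact}
\rho_*=1-a_*,
\end{equation}
and a lower bound that can be strictly better than $1-a_*$. Theorem~\ref{thm:dim} shows that, for regular targets and wide proposals, \eqref{eq:exact} is true when $p\ge3$ and false when $p\le2$. Theorem~\ref{thm:lc} treats strongly log-concave targets with Lipschitz gradient, uniformly in $p$. For these, $(1-\rho_*)/a_*$ is already near one when the proposal variance is a logarithmic factor above the optimal order $1/p$ of \cite{RGG}. Theorem~\ref{thm:gauss} finds the sharp threshold for Gaussian targets.

There is a good deal of related work. Andrieu, Lee, Power and Wang \cite{ALPW} use isoperimetry to bound the spectral gap for every proposal variance $h$. For a standard normal target their Theorem~1 reads
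\begin{equation}\label{eq:ALPW}
1.972\times10^{-4}\,h\,e^{-2ph}\le1-\rho_*\le\min\{h/2,\ (1+h)^{-p/2}\}.
\end{equation}
This gives the right order when $ph$ is bounded, but the two sides separate exponentially in $ph$. Later work covers nonsmooth and steep potentials \cite{LT,Power} and transfers Poincar\'e inequalities directly from the Langevin diffusion \cite{AP}. These results bound the rate but do not identify it. For the independence sampler the analogue of \eqref{eq:exact} is known \cite{Liu,Wang}. It rests on a global minorization, which RWMH on $\R^p$ does not have.

The closest work on \eqref{eq:exact} itself is that of Chepelianskii, Majumdar, Schawe and Trizac \cite{CMST}; see also \cite{PCPT}. They discovered a ``localization transition'' in the step size, beyond which relaxation is governed by the largest rejection probability. Their evidence consists of numerical work in low dimensions and exact calculations for a uniform target on an interval. I am not aware of an earlier proof of \eqref{eq:exact} for RWMH with a target of full support. The role played below by the integrability of $1/(a-a_*)$ is familiar from Coville's work on principal eigenfunctions of nonlocal operators \cite{Cov}. The contrast between $p\le2$ and $p\ge3$ is the one seen for weakly coupled Schr\"odinger operators \cite{Simon}.

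Section~\ref{sec:setup} defines the chain and relates $\rho_*$ to its Dirichlet form. Section~\ref{sec:main} contains the general results and Section~\ref{sec:high} the high-dimensional ones. Section~\ref{sec:glm} applies them to generalized linear models. The longer proofs are in the appendices.

\section{The Geometric Rate of RWMH}\label{sec:setup}

Throughout, $F$ has a positive, bounded, continuous density $f$, and $f^*=\sup f$. The proposal $Q(x,\cdot)$ has density $q(x,y)=q(\|x-y\|)$, where $q$ is positive and non-increasing with $q(0)=q(0+)<\infty$. Set
\[
\alpha(x,y)=1\wedge\frac{f(y)}{f(x)},\qquad a(x)=\int\alpha(x,y)q(x,y)\,dy,\qquad k(x,y)=\frac{q(x,y)}{f(x)\vee f(y)} .
\]
The RWMH kernel is then
\[
P(x,dy)=k(x,y)F(dy)+\{1-a(x)\}\delta_x(dy).
\]
The function $a$ is continuous and $a(x)\le q(0)/f(x)$. Hence
\[
a_*\le b:=q(0)/f^* .
\]
The Dirichlet form and the right spectral gap of $P$ are
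\[
\cE(g)=\frac12\iint\{g(x)-g(y)\}^2k(x,y)F(dx)F(dy),\qquad\gamma=\inf_g\frac{\cE(g)}{\Var_F(g)},
\]
where $g$ ranges over the nonconstant elements of $L^2(F)$. The link between $\gamma$ and $\rho_*$ is standard \cite{RR97,RT01}. The following version also supplies the function $M$.

\begin{proposition}\label{prop:basic}
One has $\gamma\wedge\frac12\le1-\rho_*\le\gamma\le a_*$. If $0<\lambda\le\gamma\wedge\frac12$, then, for all $x$ and $n$,
\begin{equation}\label{eq:M}
\|P^n(x,\cdot)-F\|_{TV}\le\left[1+\sqrt{\frac{q(0)}{f(x)}}\,\min\Big\{n,\frac1{a(x)-\lambda}\Big\}\right](1-\lambda)^n .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

Every lower bound on $1-\rho_*$ proved below is at most $1/2$, and so may be used as $\lambda$ in \eqref{eq:M}.

\section{Matching Constraints on the Geometric Rate}\label{sec:main}

Only one condition on the target is needed.

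\begin{assumption}\label{as:tail}
There are $c_0,r_0>0$ such that, for every unit vector $\xi$, the function $r\mapsto r^{p-1}e^{c_0r}f(r\xi)$ is non-increasing on $[r_0,\infty)$.
\end{assumption}

For differentiable $f$ this says that $\limsup_{\|x\|\to\infty}\ip{x/\|x\|}{\nabla\log f(x)}<0$. In \cite{BJ} this inner product is at most $C_1-f_s(\|x\|)$ for $\|x\|>M_s$, with $f_s$ increasing to infinity. In that case one can take $c_0=1$ and $r_0=\max\{1,M_s,f_s^{-1}(C_1+p)\}$.

Choose $s$ with $e^{-c_0s}\le1/4$, and choose $R\ge\max\{r_0+2s,\,ps\}$. Define
\[
\omega=\inf_{\|x\|>R}\int\alpha(x,y)\,q(\|x-y\|+s)\,dy,\qquad
\epsilon=\max\Big\{e^{-c_0s},\ 1-\frac{q(2R)}{q(0)},\ \frac b\omega\Big\}.
\]
If $r$ is such that a proposed step is longer than $r$ with probability at most $a_*/2$, then $\omega\ge a_*q(r+s)/\{2q(0)\}$. Thus $\omega>0$ whenever $a_*>0$. The cone condition, as it is used in \cite{BJ}, places a cone $W$ of fixed shape, with vertex $x$ and length $K$, inside $\{f\ge f(x)\}$ whenever $\|x\|>M_p$. It gives $\omega\ge q(K+s)\vol(W)$ for $R\ge M_p$.

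\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:tail} hold and let $a_*>0$.
\begin{enumerate}
\item[(i)] For every proposal,
\begin{equation}\label{eq:upper}
1-a_*\le\rho_*\le1-\left[(1+5e^{-c_0s})\frac{f^*}{q(2R)}+\frac{60}{\omega}\right]^{-1}.
\end{equation}
In particular, $(1-68\epsilon)\,b\le1-\rho_*\le a_*\le b$.
\item[(ii)] Let $S=\{x:f(x)>f^*/(1+300\epsilon)\}$. If $\epsilon\le10^{-3}$ and
\begin{equation}\label{eq:green}
2500\,\epsilon\,b\int_S\frac{F(dx)}{a(x)-a_*}\le1,
\end{equation}
then $\rho_*=1-a_*$.
\item[(iii)] If $\lambda\le a_*$ and some measurable set $D$ satisfies
\[
\Big(\inf_{x,y\in D}k(x,y)-\lambda\Big)\int_D\frac{F(dx)}{a(x)-\lambda}>1,
\]
then $\rho_*>1-\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part (i) covers the setting of \eqref{eq:BJ}. It requires no envelope and no smoothness, and the factor $\exp\{-2\tilde f(\mathcal R_{\max})\}$ has disappeared.

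\subsection{Wide Proposals and the Role of the Dimension}

Now consider the proposals $q_\sigma(r)=\sigma^{-p}q(r/\sigma)$. The second half of the next assumption holds for normal and Student $t$ proposals.

\begin{assumption}\label{as:smooth}
The density $f$ is twice continuously differentiable, with a nonsingular Hessian at each global maximizer. The function $z\mapsto\log q(\|z\|)$ has a bounded continuous Hessian.
\end{assumption}

\begin{theorem}\label{thm:dim}
Let Assumption~\ref{as:tail} hold, and suppose that $a_*>0$ when $\sigma=1$. Then, as $\sigma\to\infty$,
\[
1-\rho_*\sim a_*\sim\frac{q(0)}{\sigma^pf^*}.
\]
If Assumption~\ref{as:smooth} also holds, then for all sufficiently large $\sigma$,
\[
\rho_*=1-a_*\quad\text{if }p\ge3,\qquad\qquad\rho_*>1-a_*\quad\text{if }p\le2 .
\]
For $p\le2$ the strict inequality holds at every $\sigma$ for which $a$ attains its infimum.
\end{theorem}
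\begin{proof}
See Appendix~\ref{app:dim}.
\end{proof}

The target may have several modes. Within this class, the localized regime of \cite{CMST} is therefore exact from dimension three onwards, and only approximate in dimensions one and two.

\section{Log-Concave Targets in High Dimensions}\label{sec:high}

For $\epsilon$ to be small, the proposal density has to be nearly flat across the bulk of $F$. When $p$ is large, far narrower proposals lead to the same conclusions.

\begin{assumption}\label{as:lc}
The function $U=-\log(f/f^*)$ is twice continuously differentiable, with $mI\le\nabla^2U\le\kappa mI$ for some $m>0$ and $\kappa\ge1$. The proposal is $N(x,hI)$.
\end{assumption}

\begin{theorem}\label{thm:lc}
Let Assumption~\ref{as:lc} hold, let $p\ge3$, and put $t=mh/(1+mh)$. There are $c,C>0$, depending only on $\kappa$, with the following properties.
\begin{enumerate}
\item[(i)] If $tp\ge C\log p$, then $(1-e^{-ctp})\,a_*\le1-\rho_*\le a_*$.
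\item[(ii)] If $mh\ge C$, then $\rho_*=1-a_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lc}.
\end{proof}

The difficulty in part (i) is that the location of the minimum of $a$ is unknown. The proof does not find it. It uses only the fact that, if $x$ nearly minimizes $a$, then contracting $x$ towards the mode cannot reduce $a$ by much. This forces almost every accepted move from $x$ to increase one fixed function $v$. By reversibility, the accepted moves then cannot circulate among such states.

\subsection{Gaussian Targets}

The logarithm in Theorem~\ref{thm:lc}(i) cannot be removed. For Gaussian targets its coefficient can be found, and \eqref{eq:exact} holds all the way down to the threshold.

\begin{theorem}\label{thm:gauss}
Let the target be $N(\mu,\Sigma)$ and the proposal $N(x,\Gamma)$. Suppose that the largest eigenvalue of $\Sigma^{-1}\Gamma$ is at most $\kappa$ times the smallest, and put $\tau=\operatorname{tr}(\Sigma^{-1}\Gamma)$. For each $\delta>0$ there is $p_0(\kappa,\delta)$ such that the following hold for $p\ge p_0$.
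\begin{enumerate}
\item[(i)] If $\tau\ge(\frac83+\delta)\log p$, then
\[
\rho_*=1-a_*=1-\det(I+\Sigma^{-1}\Gamma)^{-1/2}.
\]
\item[(ii)] If $\tau\le(\frac83-\delta)\log p$, then $1-\rho_*\le p^{-\delta/4}a_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

\begin{example}
Take a standard normal target, the proposal $N(x,hI)$, and $p\ge p_0(1,\delta)$. Then $\rho_*=1-(1+h)^{-p/2}$ for every $h\ge(\frac83+\delta)(\log p)/p$, so the right side of \eqref{eq:ALPW} is attained. At $h=3(\log p)/p$ the gap is asymptotic to $p^{-3/2}$, whereas the left side of \eqref{eq:ALPW} has order $p^{-7}\log p$.
\end{example}

\section{Application to Bayesian Generalized Linear Models}\label{sec:glm}

Let $X$ be a design matrix with rows $x_1^{\mathsf T},\dots,x_n^{\mathsf T}$, and let $F$ be the posterior distribution of the coefficient $\theta\in\R^p$.

\begin{proposition}
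Consider logistic regression with prior $N(0,\Sigma_0)$ and proposal $N(\theta,h\Sigma_0)$, and let $p\ge3$. The conclusions of Theorem~\ref{thm:lc} hold with $m=1$ and $\kappa=1+\lambda_{\max}(X\Sigma_0X^{\mathsf T})/4$.
\end{proposition}
\begin{proof}
The Hessian of the negative log-likelihood lies between $0$ and $X^{\mathsf T}X/4$. So Assumption~\ref{as:lc} holds in the coordinates $\Sigma_0^{-1/2}\theta$.
\end{proof}

For Zellner's prior, $\Sigma_0=g(X^{\mathsf T}X)^{-1}$ and $\kappa=1+g/4$. The constants $c$ and $C$ are then the same for every $n$, every $p$ and every data set.

\begin{proposition}
Consider Poisson regression with logarithmic link, an intercept, and prior $N(0,I)$. For a normal or Student $t$ proposal of sufficiently large scale, $\rho_*=1-a_*$ if and only if $p\ge3$.
\end{proposition}
\begin{proof}
Up to a constant, $U(\theta)=\sum_i(e^{x_i^{\mathsf T}\theta}-y_ix_i^{\mathsf T}\theta)+\|\theta\|^2/2$. Strong convexity gives Assumptions~\ref{as:tail} and~\ref{as:smooth}, and also $\|\theta\|\le\|\nabla U(\theta)\|+C$, where $C$ denotes constants depending on the data. Differentiating in the intercept shows that $\sum_ie^{x_i^{\mathsf T}\theta}\le2\|\nabla U(\theta)\|+C$. Hence, outside a compact set,
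\[
U(\theta+z)-U(\theta)\le\ip{\nabla U(\theta)}z+C\|\nabla U(\theta)\|\,\|z\|^2\qquad\text{for }\|z\|\le1 .
\]
So $\{U\le U(\theta)\}$ contains a ball of fixed radius that touches $\theta$. Thus $a_*>0$ and Theorem~\ref{thm:dim} applies.
\end{proof}

\section{Final Remarks}

The acceptance bound of \cite{BrJ} was introduced to detect poor tuning. The results above show that, from just above the optimal scale onwards, it also describes the true rate. Some limitations should be noted. The rate is not determined here for variances of order $1/p$. In that range the isoperimetric bounds of \cite{ALPW} are much better than \eqref{eq:upper} for the targets they cover. The constants in Theorem~\ref{thm:main} are explicit but not optimized, and those in Theorems~\ref{thm:lc} and~\ref{thm:gauss}, other than $8/3$, have not been computed. Finally, for non-Gaussian targets with $mh$ between $C(\log p)/p$ and $C$, only the approximate form of \eqref{eq:exact} has been proved.

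\appendix

\section{Proof for Section~\ref{sec:setup}}\label{app:A}

Write $\mathcal K(g)=\iint k(x,y)g(x)g(y)F(dx)F(dy)$, so that $\cE(g)=\int ag^2dF-\mathcal K(g)$. Put $g_u=g1_{\{f>u\}}$. As in \cite{Bax},
\begin{equation}\label{eq:layer}
\mathcal K(g)=\int_0^\infty\!\!\iint q(x,y)g_u(x)g_u(y)\,dx\,dy\,du\ge(\inf\hat q)\int g^2dF,
\end{equation}
where $\hat q$ is the characteristic function of a proposed step. Each one-dimensional marginal of the step is symmetric and unimodal, hence a mixture of centered uniform laws. Since $(\sin r)/r\ge-1/\pi$, it follows that $\hat q\ge-1/\pi$. So the norm of $P$ on mean-zero functions is at most $1-(\gamma\wedge\frac12)$. Indicators of shrinking balls, used as test functions, show that $\gamma\le a_*$.

Let $\mu_x(dy)=k(x,y)F(dy)$. This measure has mass $a(x)$, and $\int k(x,\cdot)^2dF\le q(0)/f(x)$. Conditioning on the time of the first acceptance gives
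\[
P^n(x,\cdot)-F=\{1-a(x)\}^n(\delta_x-F)+\sum_{j=0}^{n-1}\{1-a(x)\}^j\{\mu_xP^{n-1-j}-a(x)F\}.
\]
The measure in the last braces has total variation norm at most $\frac12\{q(0)/f(x)\}^{1/2}(1-\lambda)^{n-1-j}$. Moreover,
\[
\sum_{j=0}^{n-1}\{1-a(x)\}^j(1-\lambda)^{n-1-j}\le(1-\lambda)^n\min\Big\{2n,\frac1{a(x)-\lambda}\Big\}.
\]
This proves \eqref{eq:M}, and with it $1-\rho_*\ge\gamma\wedge\frac12$.

Conversely, suppose \eqref{eq:ge} holds. The smallest possible $M$ is measurable. If $g$ is bounded, has mean zero, and vanishes outside a set on which $M$ is bounded, then $\ip g{P^{2n}g}=O(\rho^{2n})$. Its spectral measure is therefore carried by $[-\rho,\rho]$, and $\cE(g)\ge(1-\rho)\Var_F(g)$. Such functions are dense among the mean-zero functions, so $\gamma\ge1-\rho_*$.\qed

\section{Proofs for Section~\ref{sec:main}}

\subsection{A Preliminary Result}

Let $B=\{\|x\|\le R\}$ and $Tx=x-sx/\|x\|$. Assumption~\ref{as:tail} gives $f(x)\le e^{-c_0s}f(Tx)$ for $\|x\|\ge r_0+s$. In polar coordinates it also gives
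\begin{equation}\label{eq:shift}
\int_{\|x\|>r}g(Tx)^2F(dx)\le e^{-c_0s}\int_{\|x\|>r-s}g^2dF\qquad(r\ge r_0+s).
\end{equation}
Two applications with $g=1$ show that $F(B^c)\le e^{-2c_0s}$. Let $\cE_O$ denote the Dirichlet form with the integral restricted to $O\times O$.

\begin{lemma}\label{lem:tail}
Let $O\supset\{\|x\|>R-s\}$ be such that $\omega_O:=\omega-q(0)\vol(O^c)>0$. Then, for $g\in L^2(F)$,
\[
\int_{B^c}g^2dF\le\frac{60}{\omega_O}\cE_O(g)+4e^{-c_0s}\int_{O\cap B}g^2dF .
\]
\end{lemma}
\begin{proof}
For $x\notin B$, the definition of $\omega$ gives
\[
\omega_O\{g(x)-g(Tx)\}^2\le2\int_O\big[\{g(x)-g(y)\}^2+\{g(Tx)-g(y)\}^2\big]\alpha(x,y)q(\|x-y\|+s)\,dy .
\]
Both for $x'=x$ and for $x'=Tx$,
\[
f(x)\alpha(x,y)q(\|x-y\|+s)\le\{f(x')\wedge f(y)\}\,q(x',y).
\]
The substitution $x'=Tx$ costs a factor of at most $\{R/(R-s)\}^{p-1}\le e$. Hence
\[
\omega_O\int_{B^c}(g-g\circ T)^2dF\le4(1+e)\cE_O(g)\le15\,\cE_O(g).
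\]
By \eqref{eq:shift}, $\int_{B^c}g^2dF\le30\,\cE_O(g)/\omega_O+2e^{-c_0s}\int_Og^2dF$. Since $2e^{-c_0s}\le1/2$, the part of the last integral over $B^c$ can be absorbed on the left.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Part (i).} Center $g$ so that $\int_Bg\,dF=0$. On $B\times B$ one has $k\ge q(2R)/f^*$, so
\[
\cE(g)\ge\frac{q(2R)}{f^*}F(B)\int_Bg^2dF .
\]
Lemma~\ref{lem:tail} with $O=\R^p$ then yields
\[
\Var_F(g)\le\int g^2dF\le\left[\frac{1+4e^{-c_0s}}{1-e^{-2c_0s}}\,\frac{f^*}{q(2R)}+\frac{60}\omega\right]\cE(g).
\]
Now $(1+4u)/(1-u^2)\le1+5u$ for $0\le u\le1/4$, and $\omega\le1$. So Proposition~\ref{prop:basic} gives \eqref{eq:upper}. The last claim is trivial for $\epsilon>1/4$. For $\epsilon\le1/4$ the bracket in \eqref{eq:upper} is at most $b^{-1}\{(1+5\epsilon)/(1-\epsilon)+60\epsilon\}\le(1+68\epsilon)/b$.

\emph{Part (ii).} On $B$ one has $a\ge(1-\epsilon)bF(B)$, and off $B$ one has $a\ge\omega\ge b/\epsilon$. Therefore
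\begin{equation}\label{eq:astar}
(1-2\epsilon)b\le a_*\le b\le\epsilon .
\end{equation}
It suffices to prove that $\gamma\ge a_*$. With $w=k-a_*$, this says that
\[
\mathcal W:=\cE(g)-a_*\Var_F(g)=\frac12\iint w(x,y)\{g(x)-g(y)\}^2\,dF\,dF\ge0 .
\]
Since $f\le\epsilon f^*$ on $\{\|x\|>R-s\}$, this set lies in $O:=S^c$. In particular $S\subset B$. Put
\[
D=B\setminus S,\qquad\beta=302\epsilon b,\qquad G=\int_S\frac{dF}{a-a_*}.
\]
By \eqref{eq:green}, $\beta G\le1/8$. The definitions and \eqref{eq:astar} give
\[
-\epsilon b\le w\le\beta\ \text{ on }S\times B,\qquad-b\le w\le\beta\ \text{ on }S\times B^c .
\]
Hence $a-a_*\le\beta$ on $S$, so that $F(S)\le\beta G\le1/8$ and $F(D)\ge7/8-\epsilon^2\ge6/7$.

Center $g$ so that $\int_Dg\,dF=0$, and set
\[
X^2=\int_S(a-a_*)g^2dF,\qquad Y^2=\int_Dg^2dF,\qquad Z^2=\int_{B^c}g^2dF .
\]
By Cauchy--Schwarz, the integrals of $|g|$ over $S$, $D$ and $B^c$ are at most $X\sqrt G$, $Y$ and $\epsilon Z$ respectively. The pairs with at least one point in $S$ contribute to $\mathcal W$ the amount
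\begin{align*}
&X^2-\iint_{S\times S}w\,g(x)g(y)\,dF\,dF+\iint_{S\times O}w\,\{g(y)^2-2g(x)g(y)\}\,dF\,dF\\
&\qquad\ge\tfrac78X^2-2\beta\sqrt G\,X(Y+Z)-\tfrac b8(\epsilon Y^2+Z^2)\\
&\qquad\ge-\tfrac\beta7(Y+Z)^2-\tfrac b8(\epsilon Y^2+Z^2)\ \ge\ -\big(\tfrac27\beta+\tfrac18\epsilon b\big)Y^2-bZ^2 .
\end{align*}
The pairs in $O\times O$ contribute at least $\cE_O(g)-bF(O)(Y^2+Z^2)$.

Next, $q(0)\vol(S)\le1.3\,b$, so $\omega_O\ge(1-1.3\epsilon)b/\epsilon$. Lemma~\ref{lem:tail} gives $bZ^2\le64\epsilon\,\cE_O(g)+4\epsilon bY^2$. Adding the two contributions,
\[
\mathcal W\ge(1-128\epsilon)\,\cE_O(g)-\{F(D)+95\epsilon\}\,bY^2 .
\]
On $D\times D$ one has $k\ge(1-\epsilon)(1+300\epsilon)b$, so $\cE_O(g)\ge(1-\epsilon)(1+300\epsilon)bF(D)Y^2$. Finally, $(1-129\epsilon)(1+300\epsilon)\ge1+132\epsilon$ for $\epsilon\le10^{-3}$. Thus
\[
\mathcal W\ge\{132F(D)-95\}\,\epsilon bY^2\ge0 .
\]

\emph{Part (iii).} For $\eta>0$ let $g=1_D/(a-\lambda+\eta)$ and $J=\int g\,dF$. Then
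\[
\cE(g)-\lambda\Var_F(g)=\int(a-\lambda)g^2dF-\iint(k-\lambda)g(x)g(y)\,dF\,dF\le J-\Big(\inf_{D\times D}k-\lambda\Big)J^2 .
\]
By monotone convergence this is negative for small $\eta$. So $1-\rho_*\le\gamma<\lambda$.\qed

\subsection{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

Let $U=-\log(f/f^*)$ and $V(u)=\vol\{U\le u\}$. The next lemma is used again in Appendix~\ref{app:lc}.

\begin{lemma}\label{lem:convex}
Let $U$ and $z\mapsto\log q(\|z\|)$ be twice continuously differentiable, the latter with Hessian of norm at most $1/h$. Suppose that $\{U<u_0\}$ is a finite disjoint union of bounded open convex sets, each containing a zero of $U$. Suppose that $\nabla^2U\ge\mu I$ and $\|\nabla U\|^2\le\Lambda U$ on these sets, with $\mu>0$. Then $a$ is twice continuously differentiable on $\{0<U<u_0\}$, and there
\[
\nabla^2a\ge\big[(\mu-1/h)\,a-(\mu+\Lambda p)\,q(0)V(U)\big]I .
\]
\end{lemma}
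\begin{proof}
The nonnegative function $\phi=\log\{q(0)/q\}$ satisfies $\|\nabla\phi\|^2\le2\phi/h$. So $q(\|z\|)$ has bounded first and second derivatives, and one may differentiate under the integrals below. Put $Q_u(x)=Q(x,\{U\le u\})$. Then $a(x)=e^{U(x)}\Psi(U(x),x)$, where
\[
\Psi(u,x)=\int(e^{-u}\wedge e^{-U(y)})q(x,y)\,dy=\int_u^\infty e^{-r}Q_r(x)\,dr .
\]
Because $\nabla U\ne0$ on $\{0<U<u_0\}$, both $Q_u(x)$ and $V(u)$ are continuously differentiable for $0<u<u_0$. Convexity makes $V(u)/u^p$ non-increasing there. Hence
\[
Q_u\le q(0)V(u),\qquad\partial_uQ_u\le q(0)\,pV(u)/u .
\]
Let primes denote derivatives in $x$ along a fixed unit vector. The chain rule gives, with $u=U(x)$,
\begin{align}
a'&=U'(a-Q_u)+\int\alpha q'\,dy,\label{eq:aprime}\\
a''&=U''(a-Q_u)-U'^2\partial_uQ_u+\int_{U(y)>u}\alpha\,(U'^2q+2U'q')\,dy+\int\alpha q''\,dy .\notag
\end{align}
Now $q''\ge q'^2/q-q/h$ and $U'^2q+2U'q'+q'^2/q\ge0$. So the last two integrals sum to at least $-a/h$. Since $a\ge Q_u$, the claim follows.
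\end{proof}

\emph{Step 1: $\epsilon$ can be made arbitrarily small.} As $a_*>0$ at $\sigma=1$, there are $r,v>0$ such that $\int_{\|y-x\|\le r}\alpha(x,y)\,dy\ge v$ for all $x$. Fix an integer $J$ and consider the maps $y\mapsto y-3rjy/\|y\|$, $1\le j\le J$, on the ball of radius $r$ about $x$. If $R$ is large and $\|x\|>R$, these maps are injective, have Jacobian at least $1/2$, and do not decrease $f$. Their images lie in disjoint spherical shells, within distance $(3J+1)r$ of $x$. Therefore, for the proposal $q_\sigma$,
\[
\frac\omega b\ge\frac{Jvf^*}2\cdot\frac{q(\{(3J+1)r+s\}/\sigma)}{q(0)} .
\]
Choose $s$ and $J$ large, and then $R$. For all large $\sigma$, $\epsilon$ is then below any prescribed level. The first claim follows from Theorem~\ref{thm:main}(i).

\emph{Step 2: $p\ge3$.} Since $f$ vanishes at infinity, it has finitely many global maximizers. Lemma~\ref{lem:convex} applies with $u_0,\mu,\Lambda$ independent of $\sigma$, and with $h$ proportional to $\sigma^2$. Fix $u_1\in(0,u_0)$ such that $(\mu+\Lambda p)f^*V(u_1)\le\mu/8$. For large $\sigma$ one has $a\ge b/2$ and $1/h\le\mu/2$, so $\nabla^2a\ge(\mu b/8)I$ on $\{0<U\le u_1\}$. By continuity, $a$ is $(\mu b/8)$-strongly convex on each component of $\{U\le u_1\}$. If $x_i$ minimizes $a$ over the $i$th component, then on that component
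\[
a(x)-a_*\ge\mu b\|x-x_i\|^2/16 .
\]
As $p\ge3$, the quantity $b\int_{U\le u_1}(a-a_*)^{-1}dF$ is bounded uniformly in large $\sigma$. For small $\epsilon$ one has $S\subset\{U\le u_1\}$ and \eqref{eq:green} holds, so Theorem~\ref{thm:main}(ii) applies.

\emph{Step 3: $p\le2$.} If $\epsilon<1$, then $a\ge b/\epsilon>a_*$ off $B$, so the infimum is attained for large $\sigma$. Now take any $\sigma$ for which it is attained, say at $x_0$, and let $A=\{f\ge f(x_0)\}$. Then
\[
a(x)\le Q(x,A)+\frac1{f(x)}\int_{A^c}f(y)q_\sigma(x,y)\,dy,
\]
with equality at $x_0$. The right side is twice continuously differentiable and is minimized at $x_0$. Thus $a(x)-a_*=O(\|x-x_0\|^2)$, and $1/(a-a_*)$ is not integrable on any ball about $x_0$. Also $k$ is continuous, and
\[
a_*\le\frac1{f(x_0)}\int q_\sigma(x_0,y)F(dy)<\frac{q_\sigma(0)}{f(x_0)}=k(x_0,x_0).
\]
Apply Theorem~\ref{thm:main}(iii) with $\lambda=a_*$ and $D$ a small ball about $x_0$.\qed

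\section{Proofs for Section~\ref{sec:high}}

Translate and rescale so that $m=1$ and $U(0)=0$, and put $\ell=tp$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line. At least one of the steps $\pm z$ raises $U$ by no more than $\kappa\|z\|^2/2$. As in \cite{ALPW,BrJ}, this and strong convexity give
\begin{equation}\label{eq:crude}
\tfrac12(1+\kappa h)^{-p/2}\le a_*\le a(0)\le(1+h)^{-p/2}.
\end{equation}
In particular $a_*\le1/2$ wherever a lower bound on $1-\rho_*$ is claimed, so it is enough to bound $\gamma$.

\subsection{The Chain of Accepted Moves}

Let $\tilde P(x,dy)=k(x,y)F(dy)/a(x)$. This is the analogue of the speedy walk of \cite{KLS97}. It is reversible with respect to the probability measure $\tilde F\propto aF$. By \eqref{eq:layer} it is a positive operator, because $\hat q\ge0$ for a normal proposal. Write $\tilde\cE$ and $\tilde\gamma$ for its Dirichlet form and spectral gap.

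\begin{lemma}\label{lem:jump}
If $hp\ge1$, then $\tilde\gamma\ge c/p^2$. If also $h\le1$, then $\tilde\gamma\ge c/p$, and for each $\zeta>0$ there is $C_\zeta$, depending only on $\kappa$ and $\zeta$, such that
\begin{equation}\label{eq:small}
\int_Ag^2d\tilde F\le C_\zeta\,\tilde\cE(g)\qquad\text{whenever }\tilde F(A)\le e^{-\zeta p}\le\tfrac14\text{ and }\int g\,d\tilde F=0 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Overlap.} Let $Y\sim\tilde P(x,\cdot)$ and $Z=Y-x$, and let $\xi$ be a unit vector. Then $\E\exp\{\ip Z\xi^2/(4h)\}\le\sqrt2/a(x)$. Jensen's inequality, \eqref{eq:crude} and $hp\ge1$ give
\begin{equation}\label{eq:step}
\E|\ip Z\xi|\le Ch\sqrt p .
\end{equation}
Let $\pi_x=\Pr\{U(Y)>U(x)\}$. The divergence of $y\mapsto y\,\alpha(x,y)q(x,y)$ integrates to zero. Also $\ip y{\nabla U(y)}\ge U(y)$ and $U(x)\ge\|x\|^2/2$. Hence
\[
p=\E\big[\ip Y{\nabla U(Y)};\,U(Y)>U(x)\big]+\E\ip YZ/h\ge\tfrac12\pi_x\|x\|^2-C\sqrt p\,\|x\| .
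\]
This implies $\pi_x\|x\|\le C\sqrt p$ when $\|x\|\ge\sqrt p$, and that bound is trivial otherwise. By \eqref{eq:aprime}, $\nabla\log a(x)=\pi_x\nabla U(x)+\E Z/h$ for $x\ne0$. So $\log a$ is $C\sqrt p$-Lipschitz.

Let $\|x-x'\|\le p^{-1/2}$, labelled so that $U(x)\le U(x')$. Then $\alpha(x',\cdot)\ge\alpha(x,\cdot)$, and therefore
\[
1\wedge\frac{d\tilde P(x',\cdot)}{d\tilde P(x,\cdot)}(Y)\ge\exp\{-C-|\ip Z{x'-x}|/h\}.
\]
Jensen's inequality and \eqref{eq:step} give $\|\tilde P(x,\cdot)-\tilde P(x',\cdot)\|_{TV}\le1-c$.

Given this overlap, \cite[Corollary 16, Lemmas 5 and 6]{ALPW} state the following. Let $\mathcal I$ be a concave function, symmetric about $1/2$, that lies below the isoperimetric profile of $\tilde F$. Put $\varphi(v)=\frac c4\min\{1,\,p^{-1/2}\mathcal I(v/2)/v\}$. Then $\tilde\gamma\ge\varphi(1/2)^2/2$. Moreover, $\tilde\cE(g)\ge\varphi(v)^2\Var_{\tilde F}(g)/2$ for every $g\ge0$ that vanishes outside a set of measure at most $v\le1/2$.

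\emph{Isoperimetry.} The law $\tilde F$ is the $x$-marginal of the density proportional to $e^{-W}$ on $\R^{2p}$, where
\[
W(x,y)=U(x)\vee U(y)+\|x-y\|^2/(2h).
\]
As $W$ is convex, $\tilde F$ is log-concave by Pr\'ekopa's theorem. As $W(0)=0$, integration by parts under this density gives $\E W\le\E\ip{(x,y)}{\nabla W}=2p$. So $\int\|x\|^2d\tilde F\le4p$. The Cheeger constant of a log-concave law is at least a universal multiple of the inverse square root of its second moment \cite{KLS95,Bob}. One may therefore take $\mathcal I(v)=cp^{-1/2}\min\{v,1-v\}$, which gives $\tilde\gamma\ge c/p^2$.

If $h\le1$, then $W-\|x\|^2/4$ is convex, so $\tilde F$ is $\frac12$-strongly log-concave. One may then take $\mathcal I$ to be $2^{-1/2}$ times the Gaussian isoperimetric profile \cite{BGL}, for which $\mathcal I(v)\ge cv\sqrt{\log(1/v)}$ when $v\le1/2$. This gives $\tilde\gamma\ge c/p$. It also bounds $\varphi(v)$ below, in terms of $\kappa$ and $\zeta$ only, at $v=e^{-\zeta p/2}$. With norms taken in $L^2(\tilde F)$, let $g_1=(|g|-\|g\|/\sqrt v)_+$. This function vanishes outside a set of measure at most $v$, so $\|g_1\|^2\le2\Var_{\tilde F}(g_1)$. Since $\tilde\cE(g_1)\le\tilde\cE(g)$,
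\[
\int_Ag^2d\tilde F\le2\|g_1\|^2+\frac{2\tilde F(A)}v\|g\|^2\le\Big(\frac8{\varphi(v)^2}+\frac{2v}{\tilde\gamma}\Big)\tilde\cE(g),
\]
which proves \eqref{eq:small}.
\end{proof}

The next lemma is a form of the Birman--Schwinger principle. Its use is that $\tilde\gamma$ appears only in the hypotheses, so nothing is lost in the conclusion.

\begin{lemma}\label{lem:BS}
Let $0<\lambda\le a_*$ and let $S$ be measurable. Then $\gamma\ge\lambda$, provided that
\begin{enumerate}
\item[(a)] $\mathcal K(g)\le\frac12\tilde\gamma\int(a-\lambda)g^2dF$ whenever $g$ vanishes off $S$;
\item[(b)] $\int_{S^c}\frac\lambda{a-\lambda}\,g^2d\tilde F\le\frac12\tilde\cE(g)$ whenever $\int g\,d\tilde F=0$.
\end{enumerate}
Condition (b) holds if $\lambda/(a-\lambda)\le\tilde\gamma/2$ off $S$.
\end{lemma}
\begin{proof}
Both conditions persist when $\lambda$ is decreased, so assume $\lambda<a_*$. Work in $L^2(\tilde F)$. Let $N=\tilde P^{1/2}$, and let $D$ be multiplication by $\{a/(a-\lambda)\}^{1/2}$. Condition (a) says that $\|ND1_S\|^2\le\tilde\gamma/2$, and the adjoint $1_SDN$ has the same norm. If $g$ has mean zero, then so does $Ng$, and $\tilde\cE(Ng)\le\tilde\cE(g)$. Since $D^2=1+\lambda/(a-\lambda)$,
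\[
\|DNg\|^2\le\tfrac12\tilde\gamma\|g\|^2+\|Ng\|^2+\tfrac12\tilde\cE(Ng)\le\|Ng\|^2+\tilde\cE(g)=\|g\|^2 .
\]
Applying this to $Ng$ gives $\|Ng\|^2=\ip{D^{-1}g}{DN(Ng)}\le\|D^{-1}g\|\,\|Ng\|$. Thus $\mathcal K(g)\le\int(a-\lambda)g^2dF$, that is, $\cE(g)\ge\lambda\int g^2dF\ge\lambda\Var_F(g)$. Adding a constant to $g$ changes neither $\cE(g)$ nor $\Var_F(g)$.
\end{proof}

\subsection{States with Nearly Minimal Acceptance}

\begin{lemma}\label{lem:far}
If $\ell\ge C$ and $\|x\|\ge6\kappa\sqrt p$, then $a(x)\ge a_*e^{\ell/8}$.
\end{lemma}
\begin{proof}
Take the first axis along $-\nabla U(x)$. Since $\|\nabla U(x)\|\ge6\kappa\sqrt p$, every step $z$ with $\|z\|^2\le12\sqrt p\,z_1$ is accepted. With $r=t\sqrt p/4$, this includes all of
\[
E=\{r\le z_1\le2r,\ \ \ell/2\le z_2^2+\dots+z_p^2\le2\ell\}.
\]
The $N(0,hI)$ density equals $(1+h)^{-p/2}e^{\|z\|^2/2}$ times the $N(0,tI)$ density. When $\ell$, and hence $p$, is large, the probability of $E$ under $N(0,tI)$ is at least $\frac12r(2\pi t)^{-1/2}e^{-2r^2/t}\ge e^{-\ell/8}$. So $a(x)\ge(1+h)^{-p/2}e^{\ell/4-\ell/8}$, and \eqref{eq:crude} completes the proof.
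\end{proof}

Four standard facts are needed. Let $\nu\propto e^{-W}$ with $\mu I\le\nabla^2W\le\Lambda I$ and mode $y_0$, and let $Y\sim\nu$. For every point $x$, smooth function $g$ and probability measure $\nu'$,
\begin{equation}\label{eq:facts}
\begin{gathered}
\E\|Y-y_0\|^2\le p/\mu,\qquad\E\|Y-x\|^2\ge p/\Lambda,\\
\Var_\nu(g)\le\E\|\nabla g(Y)\|^2/\mu,\qquad\mathsf W_2(\nu',\nu)^2\le2\KL(\nu'|\nu)/\mu .
\end{gathered}
\end{equation}
The first two follow from $\E\ip{Y-x}{\nabla W(Y)}=p$ and $\E\|\nabla W\|^2=\E\operatorname{tr}\nabla^2W$. The others are the Poincar\'e and Talagrand inequalities \cite{BGL,OV}, with $\mathsf W_2$ the Wasserstein distance.

\begin{lemma}\label{lem:drift}
There are $\eta,c_1>0$, depending only on $\kappa$, with the following property. Let $v(y)=U(y)-U((1-\eta)y)$. If $\ell\ge C$ and $a(x)\le a_*e^{c_1\ell}$, then
\[
\int_{v(y)\le v(x)}\alpha(x,y)q(x,y)\,dy\le a_*e^{-c_1\ell}.
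\]
\end{lemma}
\begin{proof}
The numbers $\eta\le1/2$ and $c_1\le1/10$ are fixed at the end. Apart from the required size of $\ell$, no constant below depends on them. By Lemma~\ref{lem:far}, $\|x\|^2\le Cp$.

\emph{Step 1: tilting.} Let $\Delta(y)=U(y)-U(x)$ and $Z_\beta(x)=\int e^{-\beta\Delta(y)}q(x,y)\,dy$. For $0\le\beta\le1$ one has $\alpha(x,y)\le e^{-\beta\Delta(y)}$, so $a\le Z_\beta$ at every point. Fix the $\beta\in[0,1]$ that minimizes $Z_\beta(x)$, and let
\[
\nu(dy)=e^{-\beta\Delta(y)}q(x,y)\,dy/Z_\beta(x).
\]
Strict convexity gives $\int\Delta(y)q(x,y)\,dy>0$, so $\beta>0$. Hence $\E_\nu\Delta\ge0$, with equality if $\beta<1$. In both cases Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\frac{a(x)}{Z_\beta(x)}=\E_\nu e^{\beta\Delta-\Delta_+}\ge e^{-\E_\nu\Delta_-}\ge e^{-\sqrt{\Var_\nu(\Delta)}} .
\end{equation}
The potential of $\nu$ has Hessian between $(\beta+1/h)I$ and $(\beta\kappa+1/h)I$. If $\beta<1$, then by \eqref{eq:facts}
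\[
\frac p{\beta\kappa+1/h}\le\E_\nu\|Y\|^2\le2\E_\nu U=2U(x)\le Cp .
\]
So $\beta+1/h\ge c(1+1/h)=c/t$, and this is also true if $\beta=1$. The mode $y_0$ of $\nu$ solves $y_0+h\beta\nabla U(y_0)=x$, so $\|y_0\|\le\|x\|$. Now \eqref{eq:facts} gives $\E_\nu\|Y\|^2\le Cp$ and $\Var_\nu(\Delta)\le C\ell$. By \eqref{eq:jensen}, for large $\ell$,
\begin{equation}\label{eq:Z}
Z_\beta(x)\le a_*e^{2c_1\ell}.
\end{equation}
On the other hand, $\Delta(x+z)\le\ip{\nabla U(x)}z+\kappa\|z\|^2/2$, so by symmetry $Z_\beta(x)\ge(1+\beta\kappa h)^{-p/2}$. If $\beta\kappa\le1/2$, this would be at least $(1+h)^{-p/2}(1-t/2)^{-p/2}\ge a_*e^{\ell/4}$, contradicting \eqref{eq:Z}. Hence $\beta\ge1/(2\kappa)$.

\emph{Step 2: contraction towards the mode.} Let $x'=(1-\eta)x$ and $y=x+z$. Then $(1-\eta)y=\eta x'+(1-\eta)(x'+z)$, and strong convexity gives
\[
(1-\eta)\{U(x'+z)-U(x')\}\ge U((1-\eta)y)-U(x')+\tfrac\eta4\|z\|^2=\Delta(y)-G(y),
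\]
where $G(y)=v(y)-v(x)-\eta\|y-x\|^2/4$. Consequently
\[
a_*\le a(x')\le Z_{\beta(1-\eta)}(x')\le Z_\beta(x)\,\E_\nu e^{\beta G}.
\]
Let $\nu_1\propto e^{\beta G}\nu$ and $H=\KL(\nu_1|\nu)$. By \eqref{eq:Z},
\begin{equation}\label{eq:gibbs}
-2c_1\ell\le\log\E_\nu e^{\beta G}=\beta\,\E_{\nu_1}G-H .
\end{equation}
The potential of $\nu_1$ is $\beta U((1-\eta)y)+(1/h+\beta\eta/2)\|y-x\|^2/2$, whose Hessian is at most $(C/t)I$. So $\E_{\nu_1}\|Y-x\|^2\ge c\ell$.

\emph{Step 3: transport.} Let $A=\{v\le v(x)\}$, and suppose for a contradiction that $\nu(A)\ge e^{-3c_1\ell}$. Then $\nu_2=\nu(\cdot\,|A)$ satisfies $\KL(\nu_2|\nu)\le3c_1\ell$. Put $J=H+3c_1\ell$ and $d=\mathsf W_2(\nu_1,\nu_2)$. Talagrand's inequality gives $d^2\le CtJ$ and $\E_{\nu_2}\|Y\|^2\le Cp$. Since $\|\nabla v(y)\|\le2\kappa\eta\|y\|$,
\[
|v(y_1)-v(y_2)|\le2\kappa\eta\,(\|y_2\|+\|y_1-y_2\|)\,\|y_1-y_2\| .
\]
An optimal coupling of $\nu_1$ and $\nu_2$ now gives, for $\eta$ small,
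\[
\E_{\nu_1}v-v(x)\le\E_{\nu_1}v-\E_{\nu_2}v\le C\eta(d\sqrt p+d^2)\le C\eta(\sqrt{J\ell}+J)\le J+C\eta^2\ell .
\]
Insert this into \eqref{eq:gibbs} and use $1/(2\kappa)\le\beta\le1$. The result is
\[
-2c_1\le3c_1+C\eta^2-c\eta .
\]
This is false if $\eta$ is chosen with $C\eta\le c/2$ and then $c_1<c\eta/10$. Hence $\nu(A)<e^{-3c_1\ell}$. The integral in the statement is at most $Z_\beta(x)\nu(A)$, so \eqref{eq:Z} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lc}}\label{app:lc}

\emph{Part (i).} Let $S=\{a\le a_*e^{c_1\ell}\}$, and let $g$ vanish off $S$. By the symmetry of $k$, Cauchy--Schwarz and Lemma~\ref{lem:drift},
\begin{align*}
\mathcal K(g)&\le2\iint_{v(y)\le v(x)}k(x,y)|g(x)g(y)|\,dF\,dF\\
&\le2\Big(a_*e^{-c_1\ell}\int g^2dF\Big)^{1/2}\Big(\int ag^2dF\Big)^{1/2}\le2e^{-c_1\ell/2}\int ag^2dF .
\end{align*}
Take $\lambda=(1-e^{-c_1\ell/4})a_*$, so that $a-\lambda\ge e^{-c_1\ell/4}a$. Then $\mathcal K(g)\le2e^{-c_1\ell/4}\int(a-\lambda)g^2dF$. Off $S$ one has $\lambda/(a-\lambda)\le1/(e^{c_1\ell}-1)$. Since $\tilde\gamma\ge c/p^2$, both conditions of Lemma~\ref{lem:BS} hold when $\ell\ge C\log p$.

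\emph{Part (ii).} Let $h\ge4$, $\Omega=\{\|x\|^2\le\zeta p\}$ and $V_0=V(\kappa\zeta p/2)$, with $\zeta$ to be chosen. Note that $\Omega\subset\{U\le\kappa\zeta p/2\}$. A ball of radius $r$ has volume at most $(2\pi er^2/p)^{p/2}$, so $V_0\le(2\pi e\kappa\zeta)^{p/2}$. By \eqref{eq:crude} and $U\le\kappa\|x\|^2/2$, both $q(0)/a_*$ and $f^*$ are at most $2(\kappa/\pi)^{p/2}$. So $\zeta=\zeta(\kappa)$ can be fixed such that, for all $p\ge3$,
\begin{equation}\label{eq:vol}
\max\{q(0)/a_*,\ f^*\}\,V_0\le\frac{2^{-p}}{4(1+2\kappa p)} .
\end{equation}
Lemma~\ref{lem:convex}, with $\mu=1$ and $\Lambda=2\kappa$, gives $\nabla^2a\ge(a_*/2)I$ on $\Omega\setminus\{0\}$. If $x_0$ minimizes $a$ over $\Omega$, it follows that
\begin{equation}\label{eq:quad}
a(x)-a_*\ge a_*\|x-x_0\|^2/4\qquad(x\in\Omega).
\end{equation}

Suppose first that $p\ge p_1$, a large constant depending on $\kappa$. Apply Lemma~\ref{lem:BS} with $S=\Omega$ and $\lambda=a_*$. For $g$ vanishing off $\Omega$, the bound $k(x,y)\le q(0)\{f(x)f(y)\}^{-1/2}$ and Cauchy--Schwarz give
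\[
\mathcal K(g)\le q(0)\int_\Omega\frac{dx}{a(x)-a_*}\ \int(a-a_*)g^2dF .
\]
Now $\int_\Omega\|x-x_0\|^{-2}dx\le\int_\Omega\|x\|^{-2}dx=\vol(\Omega)/\{(p-2)\zeta\}$. By \eqref{eq:vol} and \eqref{eq:quad}, $q(0)\int_\Omega(a-a_*)^{-1}dx\le2^{-p}/\zeta$. This proves (a).

If $\zeta p\le\|x\|^2\le36\kappa^2p$, then $U(x)\ge u:=\zeta p/2$. The set $\{U\ge u,\ \|y\|^2\le4p\}$ has $F$-measure at least $1/2$, by \eqref{eq:facts} and \eqref{eq:vol}. On this set $\alpha(x,y)\ge e^{u-U(y)}$ and $q(x,y)\ge q(0)e^{-Cp/h}$. So, when $h$ and $p$ are large,
\[
a(x)\ge\tfrac12\,b\,e^{u-Cp/h}\ge a_*e^{\zeta p/4}.
\]
Together with Lemma~\ref{lem:far}, this gives $a\ge a_*e^{cp}$ off $\Omega$, which proves (b).

Finally, let $3\le p<p_1$ and use Theorem~\ref{thm:main}(ii). Assumption~\ref{as:tail} holds with $c_0=1$ and $r_0=p$. For $\|x\|>R$, the set $\{U\le U(x)\}$ contains a ball of radius $R/\kappa$ that touches $x$. Since $f^*\ge(2\pi)^{-p/2}$,
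\[
\omega/b\ge cR^pe^{-(2R+s)^2/(2h)} .
\]
By choosing $s$, then $R$, then a lower bound on $h$, one makes $\epsilon$ as small as desired, uniformly over the targets considered. Then $S\subset\{U\le300\epsilon\}\subset\Omega$. By \eqref{eq:astar} and \eqref{eq:quad}, $b\int_\Omega(a-a_*)^{-1}dF\le C$. So \eqref{eq:green} holds for $h\ge C$.\qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Let $h_1,\dots,h_p$ be the eigenvalues of $\Sigma^{-1}\Gamma$, and let $h=\min h_i$. In suitable affine coordinates Assumption~\ref{as:lc} holds with $m=1$. The conclusions of Lemmas~\ref{lem:jump} and~\ref{lem:BS} do not depend on the coordinates. For the calculations, take $F=N(0,I)$ and let the proposed step be $Z\sim N(0,\operatorname{diag}(h_i))$. Constants may now depend on $\delta$, and $p$ is large.

By the symmetry of $Z$, $a(x)$ lies between one half of $\E[1\wedge\exp\{|\ip xZ|-\|Z\|^2/2\}]$ and this expectation itself. The expectation is non-decreasing along rays, so
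\begin{equation}\label{eq:ray}
a(x)\ge a(rx)/2\qquad(0\le r\le1).
\end{equation}
Put $a_0=a(0)=\prod_i(1+h_i)^{-1/2}$.

\emph{Part (i).} Here $\ell\ge(\log p)/\kappa$, and in particular $t\ge1/p$. Let $t_i=h_i/(1+h_i)$ and $N(x)=\sum t_ix_i^2\ge t\|x\|^2$. Completing the square shows that $q(x,y)f(y)/f(x)$ is $a_0e^{N(x)/2}$ times the density of a vector $Y$ with independent normal coordinates, of means $(1-t_i)x_i$ and variances $t_i$. Thus
\begin{equation}\label{eq:gaussa}
a(x)=a_0e^{N(x)/2}\,\E\exp\{-(\|x\|^2-\|Y\|^2)_+/2\}.
\end{equation}
Let $u=e^{20\kappa}-1$, $\zeta=(1+u)^{-2}$ and $S=\{N\le\zeta\ell\}$. For $w\ge u$,
\begin{equation}\label{eq:laplace}
\begin{split}
\E e^{-w\|Y\|^2/2}&=\prod_i(1+wt_i)^{-1/2}\exp\Big\{-\frac{w(1-t_i)^2x_i^2}{2(1+wt_i)}\Big\}\\
&\le(1+wt)^{-p/2}\,e^{-u\|x\|^2/2+u(u+2)N(x)/2},
\end{split}
\end{equation}
because $w/(1+wt_i)$ increases in $w$ and $(1-t_i)^2/(1+ut_i)\ge1-(u+2)t_i$. Since $1+ut\ge(1+u)^t$, every $x\in S$ satisfies
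\begin{equation}\label{eq:p9}
(1+ut)^{-p/2}e^{(1+u)^2N(x)/2}\le e^{-10\kappa\ell+\ell/2}\le p^{-9}.
\end{equation}

\emph{The minimum of $a$.} For $x\in S$, Markov's inequality with \eqref{eq:laplace} and \eqref{eq:p9} gives $\Pr(\|Y\|\le\|x\|)\le p^{-9}\le t/2$. Jensen's inequality in \eqref{eq:gaussa}, followed by \eqref{eq:ray}, then gives
\begin{equation}\label{eq:growth}
a\ge a_0e^{N/4}\ \text{ on }S,\qquad a\ge\tfrac12a_0e^{\zeta\ell/4}\ge2a_0\ \text{ off }S .
\end{equation}
Hence $a_*=a_0$. It remains to check the conditions of Lemma~\ref{lem:BS} with $\lambda=a_0$.

\emph{Condition (a).} Let $\psi(y)=\int_u^\infty e^{-w\|y\|^2/2}dw=2\|y\|^{-2}e^{-u\|y\|^2/2}$. Integrating \eqref{eq:laplace} over $w$ and using \eqref{eq:p9} gives, for $x\in S\setminus\{0\}$,
\[
\int k(x,y)\psi(y)F(dy)\le a_0e^{N(x)/2}\,\E\psi(Y)\le\frac{(1+u)p^{-9}}{t(p-2)}\,a_0\|x\|^2\psi(x).
\]
By \eqref{eq:growth}, $a_0\|x\|^2\le4\{a(x)-a_0\}/t$. So the right side is at most $p^{-7}\{a(x)-a_0\}\psi(x)$. The inequality
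\[
2g(x)g(y)\le g(x)^2\frac{\psi(y)}{\psi(x)}+g(y)^2\frac{\psi(x)}{\psi(y)}
\]
now yields $\mathcal K(g)\le p^{-7}\int(a-a_0)g^2dF$ for $g$ vanishing off $S$. As $\tilde\gamma\ge c/p^2$, this proves (a).

\emph{Condition (b).} Off $S$, \eqref{eq:growth} gives
\begin{equation}\label{eq:weight}
\frac{a_0}{a-a_0}\le\frac{2a_0}a\le4e^{-\zeta\ell/4}.
\end{equation}
If $\ell\ge(12/\zeta)\log p$, this is at most $4p^{-3}$, and (b) follows. Otherwise every $h_i$ is $O((\log p)/p)$. Then $\tau=O(\log p)$, $a_0=e^{-\tau/2+o(1)}$ and $\tilde\gamma\ge c/p$. Fix $\eta\in(0,1/10]$ such that $(\frac38-\eta)(\frac83+\delta)>1$, and let
\[
A=\Big\{x:\sum h_ix_i^2\le(1-\eta)\tau\Big\}.
\]
The $h_i$ are within a factor $\kappa$ of one another, so Chernoff's bound shows that $F(A)$ and $\Pr\{\|Z\|^2>(1+\eta)\tau\}$ are at most $e^{-cp}$. Hence $\tilde F(A)\le F(A)/a_0\le e^{-cp/2}$. By \eqref{eq:small} and \eqref{eq:weight}, the set $A\setminus S$ contributes at most $Ce^{-\zeta\ell/4}\tilde\cE(g)\le\tilde\cE(g)/4$ to the integral in (b).

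For $x\notin A$, the variable $\ip xZ$ is normal with variance at least $(1-\eta)\tau$. With $\Phi$ the standard normal distribution function,
\[
a(x)\ge\Pr\{2\ip xZ+\|Z\|^2\le0\}\ge\Phi\Big(-\frac{(1+\eta)\sqrt\tau}{2\sqrt{1-\eta}}\Big)-e^{-cp}\ge e^{-(1/8+\eta)\tau}.
\]
So, off $A\cup S$, the left side of \eqref{eq:weight} is at most $3e^{-(3/8-\eta)\tau}=o(1/p)$. This region also contributes at most $\tilde\cE(g)/4$, which proves (b).

\emph{Part (ii).} Now $h_i\le\kappa\tau/p=O((\log p)/p)$ for every $i$. Since
\[
\int f(x)\wedge f(x+z)\,dx=2\Phi(-\|z\|/2)\le e^{-\|z\|^2/8},
\]
the test function $g(x)=x_1$ gives
\[
1-\rho_*\le\gamma\le\tfrac12\E\big[Z_1^2e^{-\|Z\|^2/8}\big]\le\frac{h_1}2\prod_i(1+h_i/4)^{-1/2}=\frac{h_1}2e^{-\tau/8+o(1)}.
\]
By \eqref{eq:ray}, $a_*\ge a_0/2\ge e^{-\tau/2}/2$. Therefore
\[
\frac{1-\rho_*}{a_*}\le h_1e^{3\tau/8+o(1)}\le Cp^{-3\delta/8}\log p\le p^{-\delta/4}
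\]
for large $p$.\qed

\end{document}
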